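# A Simpler Proof of the Sampling Guarantees for Finding Quasi-Identifiers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Motwani and Xu showed that, in any table that has a key, a greedy algorithm run on a small random sample finds a small quasi-identifier with high probability. They gave one guarantee for the separation ratio and one for the distinct ratio. The first follows from a union bound. The second rests on an extremal property of elementary symmetric polynomials.

We give a self-contained proof of both guarantees, with the original algorithms and constants, that needs no extremal argument. We split the table into nested layers and reveal the sample from the deepest layer first, so that the ordinary birthday calculation applies to arbitrary value frequencies. The proof also repairs an incorrect estimate in the original analysis. Separately, we give a short proof of the later, smaller sample bound of Hildebrant, Le, Ta and Vu for the separation ratio.

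## 1. INTRODUCTION

A few ordinary attributes often suffice to tell almost all records of a table apart. Such a set of attributes, a *quasi-identifier*, lets an adversary link published records to people. Finding a smallest exact key is NP-hard, and even the greedy approximation reads the table many times. Motwani and Xu [11] therefore run the greedy algorithm on a random sample. Their main result (Theorems 5 and 7 of [11]) is that the output is small and, with high probability, almost a key of the entire table.

The difficulty lies in a birthday problem: if a set of attributes takes too few values, the sample should contain two tuples with the same value. This is easy when all values are equally frequent, since each new value then raises the chance of a repeat by a known amount. For unequal frequencies that reasoning breaks down, because the values seen so far may all be rare. The usual remedy is to express the probability as a polynomial in the frequencies and maximize it. We show that it is enough to look at the sample in a different order.

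### 1.1 Definitions and Overview of Results

Throughout, $T$ is a table with $m$ attributes and $n\ge2$ pairwise different tuples, and $0<\epsilon,\delta<1$. The *value* of a tuple on an attribute set $A$ is its projection onto $A$. The set $A$ *separates* two tuples if their values differ, and it is a *key* if it separates every pair. We write $I^*$ for a smallest key of $T$. There are two notions of being almost a key.

(1) $A$ is an *$\alpha$-distinct quasi-identifier* if it takes at least $\alpha n$ values. Equivalently, deleting at most $(1-\alpha)n$ tuples makes it a key.

(2) $A$ is an *$\alpha$-separation quasi-identifier* if it separates at least $\alpha\binom n2$ pairs.

Sample sizes, which [11] treats as integers, are rounded up. An algorithm that asks for $n$ or more tuples without replacement takes the whole table.

Our contributions are as follows.

1. We prove both guarantees of [11] from first principles, for all $\epsilon$ and $\delta$ and with unchanged constants. The simplification is the proof of Lemma 3, which replaces the maximization with one conditioning step. The greedy bound and the union bound for pairs are standard, and we include them for completeness. (Section 2)
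2. We reprove the result of [7] that $O(m/\sqrt\epsilon)$ tuples suffice for separation ratio $1-\epsilon$ with failure probability $e^{-m}$. A short product estimate replaces the Karush–Kuhn–Tucker analysis used there. This is a supplement and is not needed for the main result. (Section 3)

## 2. FINDING MINIMUM KEYS

We first bound the size of the greedy output (Section 2.1), and then its separation ratio (Section 2.2) and distinct ratio (Section 2.3).

### 2.1 The Greedy Algorithm

Given a ground set and a collection of subsets that covers it, *Greedy* repeatedly picks a subset with the most uncovered elements, until none remain. To find a key, take pairs of tuples as the elements and identify each attribute with the pairs it separates.

**LEMMA 1.** *If $N\ge1$ elements can be covered by $s$ of the subsets, then Greedy picks at most $(1+\ln N)s$ subsets.*

PROOF. At every step, one of those $s$ subsets covers at least a $1/s$ fraction of the remaining elements. So each pick multiplies their number by at most $1-1/s\le e^{-1/s}$. If Greedy makes $t$ picks, some element survives the first $t-1$. Hence $1\le Ne^{-(t-1)/s}$, and $t\le1+s\ln N\le(1+\ln N)s$. $\square$

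### 2.2 $(\epsilon,\delta)$-Separation Minimum Key

The first algorithm of [11] has two steps.

1. Draw $k=\left\lceil\log_{1/(1-\epsilon)}(2^m/\delta)\right\rceil$ of the $\binom n2$ pairs, independently and uniformly.
2. Run Greedy on these pairs and output the chosen attributes.

**THEOREM 2** (Theorem 5 of [11]). *The output has size at most $(1+\ln k)|I^*|$. With probability at least $1-\delta$, it is a $(1-\epsilon)$-separation quasi-identifier.*

PROOF. The key $I^*$ separates the sampled pairs, so Lemma 1 gives the size bound. A set that separates less than a $1-\epsilon$ fraction of all pairs separates every sampled pair with probability at most $(1-\epsilon)^k\le\delta/2^m$. There are at most $2^m$ such sets. $\square$

The proof does not use the fact that the elements are pairs, so it also gives the version for general set cover (Theorem 4 of [11]). For constant $\epsilon$ and $\delta$, the sample takes space $O(mk)=O(m^2)$.

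### 2.3 $(\epsilon,\delta)$-Distinct Minimum Key

Fix an attribute set $A$. Let *layer $r$* consist of the $r$-th tuple of each value that occurs at least $r$ times. The layers partition $T$, and a value that occurs in one layer occurs in every layer above it.

| | red | green | blue |
|---|:-:|:-:|:-:|
| layer 1 | • | • | • |
| layer 2 | • | • | |
| layer 3 | • | | |

**Table 1: Six tuples with three values, arranged in layers.**

Suppose that in Table 1 we draw one tuple from layer 1 and one from layer 2. If we look at the upper draw first, it may be blue, and then a repeat is impossible. If we look at the deeper draw first, the other repeats it with probability $1/3$, whatever we saw. The general case works the same way.

**LEMMA 3.** *Suppose $A$ takes $d$ values and $1\le k\le d$. Then $k$ independent uniform draws from $T$ have pairwise different values with probability at most $\prod_{j=0}^{k-1}(1-j/d)$.*

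PROOF. Condition on the layer of every draw. The draws remain independent, each uniform in its layer. Reveal them from the deepest layer upward, breaking ties by index. Suppose the first $j$ revealed values are different. All of them occur in the layer of the next draw, and that layer has at most $d$ tuples. So the next draw avoids them with probability at most $1-j/d$. Multiply these bounds and average over the choice of layers. $\square$

The second algorithm of [11] is the following.

1. Draw $k=\left\lceil\sqrt{\frac{2(1-\epsilon)}{\epsilon}\,n\ln\frac{2^m}{\delta}}\right\rceil$ tuples uniformly without replacement.
2. Run Greedy on all pairs of sampled tuples and output the resulting key of the sample.

**THEOREM 4** (Theorem 7 of [11]). *The output has size at most $(1+2\ln k)|I^*|$. With probability at least $1-\delta$, it is a $(1-\epsilon)$-distinct quasi-identifier.*

PROOF. The sample has fewer than $k^2$ pairs, so Lemma 1 gives the size bound. (If it has no pairs, the output is empty.) If $k\ge n$ the output is a key of $T$, so assume $k<n$. Put $\gamma=\frac{\epsilon}{(1-\epsilon)n}$. The choice of $k$ gives $e^{-\gamma k^2/2}\le\delta/2^m$.

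Call $A$ *bad* if it takes $d<(1-\epsilon)n$ values, that is, if $1/d>1/n+\gamma$. Let $p$ be the probability that a given bad set is a key of the sample. If $k>d$, then $p=0$. Otherwise $\gamma k\le\gamma d<1$. Our sample is distributed as $k$ independent draws conditioned on being different tuples, so Lemma 3 gives

$$
p\;\le\;\prod_{j=0}^{k-1}\frac{1-j/d}{1-j/n}
\;\le\;\prod_{j=0}^{k-1}(1-\gamma j)
\;\le\;e^{\gamma k/2}\,e^{-\gamma k^2/2}
\;\le\;\frac{2\delta}{2^m}.
$$

The second inequality uses $1-j/d\le1-j/n-\gamma j\le(1-j/n)(1-\gamma j)$, and the last uses $\sqrt e<2$.

If the output is bad, it lies in an inclusion-maximal bad set, which is then also a key of the sample. There are at most $2^{m-1}$ maximal bad sets: for a fixed attribute $a$, at most one of $B$ and $B\cup\{a\}$ is such a set, for each $B\not\ni a$. A union bound over these sets gives failure probability at most $\delta$. $\square$

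For constant $\epsilon$ and $\delta$, the sample takes space $O(mk)=O(m\sqrt{mn})$. This completes the proof of the main result.

### 2.4 Comparison with the Original Proof

Lemma 6 of [11] writes $p$ as the $k$-th elementary symmetric polynomial of the value frequencies, divided by $\binom nk$. It asserts without proof that equal frequencies maximize this polynomial, which is a case of Maclaurin's inequality. It then performs the birthday calculation for a balanced table, whose frequencies need not be integers. Lemma 3 performs that calculation on the given table, so the polynomial, its maximization and the balanced table are all unnecessary.

The factor 2 in our proof corrects a slip. For a set that is not $\alpha$-distinct, [11] claims $p<e^{-(1/\alpha-1)k^2/(2n)}$, but the calculation supports $k(k-1)$ in place of $k^2$. The claim fails, for example, with 50 values occurring twice each, $\alpha=0.6$ and $k=2$, where $p=98/99>e^{-1/75}$. Counting only maximal bad sets absorbs the difference, so the theorem holds with its original sample size.

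## 3. FINDING SEPARATION QUASI-IDENTIFIERS WITH FEWER TUPLES

Hildebrant, Le, Ta and Vu [7] reduced the dependence on $\epsilon$ in Theorem 2 from $1/\epsilon$ to $1/\sqrt\epsilon$ by sampling tuples and using all pairs among them. Their analysis maximizes the same polynomial under an additional quadratic constraint. This maximization can also be avoided, by comparing with a sample in which different values behave independently.

**LEMMA 5.** *Suppose $A$ leaves at least $\epsilon\binom n2$ pairs unseparated, and $1\le k\le n$. The probability $p$ that $A$ is a key of $k$ tuples drawn uniformly without replacement is at most $4e^{-k\sqrt\epsilon/8}$.*

PROOF. Let the $i$-th value occur $y_i+1$ times. Then
$$\sum_i y_i^2\ \ge\ \sum_i\binom{y_i+1}{2}\ \ge\ \epsilon\binom n2\ \ge\ \frac{\epsilon n^2}{4}.$$
Put $q=k/(2n)$, $u_i=qy_i$ and $u=(\sum_i u_i^2)^{1/2}$, so that $u\ge k\sqrt\epsilon/4$.

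Keep each tuple independently with probability $q$. By Markov's inequality, at most $k$ tuples are kept with probability at least $1/2$. Given that exactly $j\le k$ are kept, they are distributed as the first $j$ of our $k$ draws. So $A$ is a key of the kept tuples with overall probability at least $p/2$. This event says that each value is kept at most once, and therefore
$$\frac p2\ \le\ \prod_i(1-q)^{y_i}(1+qy_i)\ \le\ \prod_i e^{-u_i}(1+u_i).$$
Since $u_i\le u$, we have $u_i-\ln(1+u_i)=\int_0^{u_i}\frac{z}{1+z}\,dz\ge\frac{u_i^2}{2(1+u)}$. Summing over $i$ gives
$$p\ \le\ 2e^{-u^2/(2(1+u))}\ \le\ 2e^{(1-u)/2}\ \le\ 4e^{-k\sqrt\epsilon/8}.\qquad\square$$

Now run the algorithm of Section 2.3 with $k=\left\lceil\frac{8}{\sqrt\epsilon}\ln\frac{2^{m+2}}{\delta}\right\rceil$.

**THEOREM 6.** *The output has size at most $(1+2\ln k)|I^*|$. With probability at least $1-\delta$, it is a $(1-\epsilon)$-separation quasi-identifier.*

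PROOF. The size bound and the case $k\ge n$ are as in Theorem 4. Otherwise, by Lemma 5, each set that is not a $(1-\epsilon)$-separation quasi-identifier is a key of the sample with probability at most $\delta/2^m$. Take a union bound. $\square$

Setting $\delta=e^{-m}$ gives the $O(m/\sqrt\epsilon)$ sample bound in Theorem 1 of [7], without its assumption that $n$ is at least a large constant times $m/\epsilon$.

## 4. RELATED WORK

The algorithms of Section 2, the statements of Theorems 2 and 4, and the plan of combining a greedy bound with a union bound are due to Motwani and Xu [11]. Sampling for approximate functional dependencies was studied earlier by Akutsu and Takasu [1] and by Kivinen and Mannila [10]. Lemma 1 is the classical guarantee of Johnson [9], with a textbook proof. The proof of Theorem 2 is the one in [11], an instance of the Occam's razor argument [2].

The inequality in Lemma 3 is classical. It is a case of Maclaurin's inequality [6], and it says that unequal birthday probabilities make a match more likely [12, 8]. The proofs we know use smoothing, Schur concavity, Newton's inequalities or Lagrange multipliers (for the last, see Lemma 2.11 of [3]).

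Both ingredients of our proof have precedents. The layers are the standard representation of a monotone distribution as a mixture of uniform ones, a discrete form of Khintchine's representation of unimodal laws (see [4]). Choosing from nested sets, smallest first, is how rook placements on Ferrers boards are counted [5]. We are not aware of an earlier use of this combination for the birthday inequality or for quasi-identifiers.

The algorithm and the order of the bound in Section 3 are from [7]. Comparison with independent sampling is a standard device. Wiener [13] gave tight bounds for birthday attacks in terms of the probability that one pair collides, and Lemma 5 is a bound of that kind.

## 5. CONCLUSIONS AND FUTURE WORK

Revealing the sample layer by layer reduces the distinct-ratio guarantee of Motwani and Xu to the ordinary birthday calculation, with no loss in the constants. The improved sample bound for the separation ratio also follows without identifying a worst-case table. It would be interesting to know whether layers alone can prove that bound as well.
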